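\documentclass[a4paper]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[space]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\arb}{\operatorname{arb}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\tail}{\operatorname{tail}}

\allowdisplaybreaks[4]

\begin{document}

\title{Optimal Cache-Channel Coding over Erasure Broadcast Channels: Two Receivers, or Two Common Demands at Equal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timo and Wigger asked for the capacity-memory region of an erasure broadcast channel with receiver caches, and they found it when all receivers demand the same message. We determine the region in two further cases. The first is two receivers, with any number of messages, any message rates and any set of feasible demands. Here the region is described by a minimum-cost arborescence in a graph on the messages, and the dual of the arborescence problem specifies which XORs to cache. The second is any number of receivers in two fixed groups, where each group may demand any one message from a library of equal-rate messages. Here the region is described by linear constraints that involve up to three receivers at a time, and pairs of receivers do not suffice. Both results hold for all cache sizes and all erasure probabilities below one, and both converses cover coded and nonlinear caching.
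\end{abstract}


\section{Introduction}

A server holds a library of messages and reaches its receivers over a link that loses packets. While the network is quiet, it fills a cache at each receiver without knowing which messages will be wanted. Later the demands arrive, and one broadcast must meet all of them. The designer needs to know which message rates can be supported by which cache sizes.

Timo and Wigger~\cite{TW} posed this question for the erasure broadcast channel (BC) in a general form. The messages may have different rates, the receivers may have different caches and channels, and the demands range over a prescribed feasible set. They showed that a weak receiver's cache also helps a strong receiver, because data known to the weak receiver can be \emph{piggybacked} on its codeword. They also determined the \emph{capacity-memory region} when all receivers want the same message. We ask how far their codes can be improved when two different messages can be wanted.

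The closest later work on noisy channels gives bounds that meet in particular regimes. For equal rates and unrestricted demands, the bounds of~\cite{SWT} meet when there is one weak receiver with a small cache, and in some further cases with two receivers and two messages. Those of~\cite{SWY} meet when a small or a large memory budget is divided optimally. Further codes appear in~\cite{AG}, and the two-receiver Gaussian problem is solved for uncoded caching in~\cite{SV}.

More is known for two receivers on the noiseless link of Maddah-Ali and Niesen~\cite{MN}. With equal file sizes and unrestricted demands, the optimal tradeoff was found in~\cite{Tian} for equal caches and in~\cite{Cao} for unequal caches. Unequal file sizes were settled in~\cite{CPW} for a library of two files, and some restricted demand sets were treated in~\cite{CWP}. Optimal delivery for given linear cache contents was found in~\cite{SJ}. To our knowledge, the general two-receiver problem has been open even on the noiseless link.

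We determine the capacity-memory region, for all cache sizes and all erasure probabilities below one, for
\begin{itemize}
\item \emph{two receivers}, with any number of messages, any rates and any feasible demand set (Theorem~\ref{thm:two}); and
\item \emph{two common demands}, meaning any number of receivers in two fixed groups, where each group may demand any one message and the messages have equal rates (Theorem~\ref{thm:groups}).
\end{itemize}
No restriction is placed on the codes. We do not treat three or more distinct demands, or larger groups with unequal rates.

For two receivers, the two-phase piggyback delivery of~\cite{TW} turns out to be all that is needed, and every further gain comes from the caching phase. Each feasible demand limits how much of one message can remain unknown given the other message and both caches. Adding these limits along a spanning tree bounds the part of the library that the caches can leave out. The linear program for the best tree has a dual that puts weights on sets of messages. We read each weight as the length of a piece that is cached only through XORs within that set, and duality makes the code meet the bound.

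For two groups, a receiver can be squeezed between a weaker and a stronger member of the other group, and this creates a constraint that no pair of receivers reveals. To meet it, we let the groups listen from opposite ends of the block. Each receiver chooses how long to listen and how much of the other group's message to tolerate. Every packet then mixes everything that its current listeners tolerate.


\section{Problem Definition}

We use the model of~\cite{TW}. Write $[D]:=\{1,\ldots,D\}$ and $x^+:=\max\{x,0\}$.

\subsection{Library and feasible demands}

There are $K$ receivers and $D$ independent messages. Message $W_d$ consists of $nR_d$ uniform bits, where $n$ is the blocklength.\footnote{We suppress rounding to integers, except in Section~\ref{sec:groups-ach}.} In a demand $\bd=(d_1,\ldots,d_K)$, receiver~$k$ wants $W_{d_k}$. The demand lies in a feasible set $\set{D}\subseteq[D]^K$ that is known in advance.

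\subsection{Caching phase}

Before $\bd$ is known, receiver~$k$ stores an arbitrary function $Z_k$ of the library that takes at most $2^{nM_k}$ values.

\subsection{Erasure broadcast channel model}

Each channel input is a packet of $F$ bits. Receiver~$k$ loses each packet with probability $\delta_k$, independently over time, and otherwise receives it intact. There is no feedback. We assume $1>\delta_1\geq\cdots\geq\delta_K\geq0$ and write
\begin{equation*}
c_k:=F(1-\delta_k),\qquad\text{so that } 0<c_1\leq\cdots\leq c_K.
\end{equation*}
Piggybacking rests on the following case of Tuncel's result~\cite{Tuncel}.

\begin{proposition}\label{prop:tuncel}
Let a list of independent uniform sub-messages be sent in $\tau n$ channel uses. Suppose that receiver~$k$ knows some of them, and that the others have total rate $\rho_k$. There are codes with which every receiver that has $\rho_k<\tau c_k$ or $\rho_k=0$ decodes the whole list, with error probability tending to zero as $n\to\infty$.
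\end{proposition}

\subsection{Delivery phase}

The demand $\bd\in\set{D}$ is revealed to all terminals. The transmitter sends $n$ packets $X^n$, which are a function of $\bd$ and the library. Receiver~$k$ estimates $W_{d_k}$ from $\bd$, $Z_k$ and its channel outputs $Y_k^n$.

\subsection{Achievable rate-memory tuples}

A tuple $(R_1,\ldots,R_D,M_1,\ldots,M_K)$ is \emph{achievable} if, along a sequence of codes with $n\to\infty$, the error probability tends to zero for every receiver and every feasible demand.

\begin{definition}
The \emph{capacity-memory region} $\set{C}$ consists of the achievable tuples and their limits.
\end{definition}

Since limits are included, it is enough to check $\rho_k\leq\tau c_k$ when we apply Proposition~\ref{prop:tuncel}. Multiplying all sub-message rates by $1-\epsilon$ then gives its hypothesis.


\section{Motivating Examples}

The first example shows how the shape of the demand set enters the problem. The second shows what changes when two receivers share a demand. In both, the messages have a common rate $R$ and only receiver~$1$ has a cache.

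\subsection{Two receivers and a restricted demand set}\label{sec:exA}

Take the erasure probabilities $\delta_1=4/5$ and $\delta_2=1/5$ used in~\cite{TW}, and let $F=5$. Then $(c_1,c_2)=(1,4)$. We aim for $R=4$, the most that receiver~$2$ can decode. The code of~\cite[Sec.~III-C]{TW} reaches this rate only by caching the whole library.

Suppose that $(d,e)\in\set{D}$ implies $(e,d)\in\set{D}$, and that every message occurs in some demand. View $\set{D}$ as a graph on $[D]$, and let it have $\nu$ connected components.

\textit{Caching phase:} Store the first three quarters of every message. In each component choose one message, and store the XOR of its last quarter with the last quarter of each other message in that component.

\textit{Delivery phase:} For the demand $(d,e)$, send only $W_e$. Receiver~$1$ lacks a part of rate $1$, so both receivers decode $W_e$ by Proposition~\ref{prop:tuncel}. The XORs then give $W_d$ to receiver~$1$.

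\textit{Achievable rate-memory tuples:} We obtain $R=4$ with
\begin{equation}\label{eq:exA}
M_1=4D-\nu.
\end{equation}

\subsection{Three receivers in two groups}\label{sec:exB}

Let $(c_1,c_2,c_3)=(3,6,9)$, $D\geq2$ and $R=18/5$. Receivers $1$ and $3$ demand $W_d$ and receiver~$2$ demands $W_e$, for any $d,e\in[D]$. Split each message into three parts of rate $6/5$.

\textit{Caching phase:} Store all first parts, and the XORs of the second part of $W_1$ with the other second parts.

\textit{Delivery phase:} If $d=e$, send $W_d$ using Proposition~\ref{prop:tuncel}. Otherwise use three phases, of lengths $2n/5$, $2n/5$ and $n/5$. They carry, respectively, $W_d$, the first two parts of $W_e$, and the third part of $W_e$. Receiver~$3$ decodes the first phase, and receiver~$2$ decodes the other two. Receiver~$1$ decodes the second phase, which together with its XORs gives the second part of $W_d$. It now knows enough to decode the first phase.

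\textit{Achievable rate-memory tuples:} We obtain $R=18/5$ with
\begin{equation}\label{eq:exB}
M_1=(12D-6)/5.
\end{equation}

\subsection{Discussion}

We will see that \eqref{eq:exA} and \eqref{eq:exB} are optimal. In the first example the answer depends on the connectivity of $\set{D}$, and for general rates it will depend on a weighted form of connectivity. In the second example any two of the three receivers can be served with $M_1=8D/5$. For a large library, serving all three takes almost $50\%$ more memory.


\section{Two Receivers with Arbitrary Demands}

In this section $K=2$. The rates $R_1,\ldots,R_D$ and the set $\set{D}\subseteq[D]^2$ are arbitrary.

\subsection{Result}

Take numbers $u_d,v_d\in[0,R_d]$ for $d\in[D]$. They stand for the parts of $W_d$ that receivers $1$ and $2$, respectively, cannot obtain from their own caches. Form a directed multigraph on $\{0\}\cup[D]$ as follows.
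\begin{itemize}
\item For each $d\in[D]$, include an arc $0\to d$ of cost $u_d+v_d-R_d$.
\item For each $(d,e)\in\set{D}$ with $d\neq e$, include an arc $d\to e$ of cost $c_2(1-u_d/c_1)$ and an arc $e\to d$ of cost $c_2-v_e$.
\end{itemize}
An \emph{arborescence} is a spanning tree whose arcs all point away from vertex $0$. Let $\arb(u,v)$ be the least total cost of an arborescence.

\begin{theorem}\label{thm:two}
For $K=2$ and any $\set{D}\subseteq[D]^2$, a tuple $(R_1,\ldots,R_D,M_1,M_2)$ belongs to $\set{C}$ if and only if there are $u_d,v_d\in[0,R_d]$ such that
\begin{gather}
u_d\leq c_1,\quad v_e\leq c_2\qquad\text{for all }(d,e)\in\set{D},\label{eq:T1a}\\
M_1\geq\sum_{d}(R_d-u_d),\quad M_2\geq\sum_{d}(R_d-v_d),\label{eq:T1b}\\
M_1+M_2\geq\sum_{d}R_d-\arb(u,v).\label{eq:T1c}
\end{gather}
\end{theorem}
\begin{IEEEproof}
Sections~\ref{sec:two-ach} and~\ref{sec:two-con} give the two directions.
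\end{IEEEproof}

Condition~\eqref{eq:T1c} is one linear inequality for each arborescence, so $\set{C}$ is a polyhedron. Edmonds' algorithm~\cite{Edmonds} finds the tightest of these inequalities in polynomial time. In Section~\ref{sec:exA} we must have $v_d=4$ and $u_d\leq1$. Adjacent messages are then joined in both directions by arcs of cost zero. Hence $\arb(u,v)\leq\nu$, and \eqref{eq:exA} is optimal.

The advice of~\cite{TW} to give the larger cache to the weaker receiver can now be proved for two receivers, whatever the rates, provided that the demand set is symmetric.

\begin{corollary}
Let $K=2$, and suppose that $(d,e)\in\set{D}$ implies $(e,d)\in\set{D}$. A tuple in $\set{C}$ with $M_1\leq M_2$ remains in $\set{C}$ when the two cache sizes are exchanged.
\end{corollary}
\begin{IEEEproof}
Replace each $v_d$ by $\max\{u_d,v_d\}$. By the symmetry of $\set{D}$, \eqref{eq:T1a} still holds. No arc leaving $0$ becomes cheaper. The arcs from a message $d$ to a message $e$ come in a parallel pair, whose cheaper member costs $c_2-\max\{c_2u_d/c_1,\,v_d\}$, and this is unchanged. So \eqref{eq:T1c} still holds. Both sums in \eqref{eq:T1b} are now at most $M_1=\min\{M_1,M_2\}$.
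\end{IEEEproof}

\textit{Discussion:} Both halves of the proof use the channel for one demand at a time. They therefore also apply when demand $\bd$ is given $T_{\bd}n$ channel uses, with $T_{\bd}>0$. One replaces $c_k$ by $T_{\bd}c_k$ in the constraints~\eqref{eq:T1a} and the two arcs that belong to $\bd$. On a noiseless link this gives all achievable per-demand delivery rates, and hence the least average rate under any demand distribution. This extends the characterisation in~\cite{CPW} from two files to any number of files.

\subsection{Proof of achievability}\label{sec:two-ach}

We use the following theorem of Edmonds~\cite{Edmonds} and Fulkerson~\cite{Fulkerson}. An arc $d\to e$ \emph{enters} a set $S$ if $e\in S$ and $d\notin S$.

\begin{proposition}\label{prop:EF}
Let a directed multigraph on $\{0\}\cup[D]$ have nonnegative arc costs and contain an arborescence. There are weights $y_S\geq0$, indexed by the nonempty sets $S\subseteq[D]$, such that $\sum_Sy_S$ is the least cost of an arborescence and, for each arc, the total weight of the sets that it enters is at most its cost.
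\end{proposition}

\textit{Preliminaries:} Assume \eqref{eq:T1a}--\eqref{eq:T1c}. By \eqref{eq:T1a}, only arcs leaving $0$ can have negative cost. We first remove this possibility. Let $o_d:=(R_d-u_d-v_d)^+$, and store a part of $W_d$ of rate $o_d$ in both caches. What remains is a problem with rates $R_d-o_d$ and cache sizes $M_k-\sum_do_d$. Keep the same $u$ and $v$. They lie in the required range, \eqref{eq:T1a} and \eqref{eq:T1b} still hold, and all new costs are nonnegative.

To check \eqref{eq:T1c}, take a cheapest arborescence for the new costs, of cost $\arb'$. For each $d$ with $o_d>0$, replace the arc into $d$ by $0\to d$, whose new cost is zero. The result is an arborescence of new cost at most $\arb'$, and so of old cost at most $\arb'-\sum_do_d$. Thus $\arb'\geq\arb(u,v)+\sum_do_d$, which gives \eqref{eq:T1c} for the remaining problem. We may therefore assume that all costs are nonnegative.

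Take weights $y_S$ from Proposition~\ref{prop:EF}. The arc $0\to d$ shows that
\begin{equation*}
s_d:=u_d+v_d-R_d-\sum_{S\ni d}y_S\geq0.
\end{equation*}
Put
\begin{align*}
\Gamma&:=\sum_ds_d+\sum_S(|S|-1)y_S\\
&=\sum_d(u_d+v_d-R_d)-\arb(u,v).
\end{align*}
The slacks in the two inequalities \eqref{eq:T1b} are nonnegative, and by \eqref{eq:T1c} they add up to at least $\Gamma$. Choose $\mu\in[0,1]$ so that the first slack is at least $\mu\Gamma$ and the second is at least $(1-\mu)\Gamma$.

Split $W_d$ into
\begin{itemize}
\item a part $W_d^{(1)}$ of rate $R_d-u_d+\mu s_d$;
\item a part $W_d^{(2)}$ of rate $R_d-v_d+(1-\mu)s_d$; and
\item a part $W_{d,S}$ of rate $y_S$ for each $S\ni d$.
\end{itemize}
These rates add up to $R_d$.

\textit{Caching phase:} Receiver~$k$ stores $W_d^{(k)}$ for every $d$. For each $S$, form the $|S|-1$ strings
\begin{equation*}
W_{d,S}\oplus W_{\min S,\,S},\qquad d\in S\setminus\{\min S\}.
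\end{equation*}
Receiver~$1$ stores the first fraction $\mu$ of each string, and receiver~$2$ stores the rest. By the choice of $\mu$, both caches are large enough. XORs across a whole library are also cached in~\cite{MN,SWT,Cao}. What is new here is the choice of the sets and the lengths.

\textit{Delivery phase:} For a demand $(d,d)$, send $W_d$ using Proposition~\ref{prop:tuncel}. The receivers lack rates of at most $u_d\leq c_1$ and $v_d\leq c_2$.

For a demand $(d,e)$ with $d\neq e$, form three sub-messages.
\begin{itemize}
\item $U_1$ consists of the parts $W_{d,S}$ with $d\in S$ and $e\notin S$.
\item $U_2$ consists of the parts $W_{e,S}$ with $e\in S$ and $d\notin S$.
\item $V$ consists, for each $S$ containing both $d$ and $e$, of the first fraction $\mu$ of $W_{e,S}$ and the last fraction $1-\mu$ of $W_{d,S}$.
\end{itemize}
For each $S$ containing both $d$ and $e$, the cached XORs let receiver~$1$ compute $W_{d,S}$ from $V$, and they let receiver~$2$ compute $W_{e,S}$ from $V$. It is therefore enough for receiver~$1$ to learn $(V,U_1,W_d^{(2)})$, which has rate at most $u_d$, and for receiver~$2$ to learn $(V,U_2,W_e^{(1)})$, which has rate at most $v_e$. This division is an instance of the one used in~\cite{SJ}.

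Let $\alpha_k$ be the rate of $U_k$. The two arcs that belong to $(d,e)$ give
\begin{equation}\label{eq:alpha}
\alpha_1\leq c_2-v_e,\qquad \alpha_2\leq c_2(1-u_d/c_1).
\end{equation}
Set $\tau:=1-\alpha_2/c_2\in[0,1]$, and use the two phases of~\cite{TW}. In the first $\tau n$ channel uses, send the list
\begin{equation*}
\big(V,\,U_1,\,W_d^{(2)},\,W_e^{(1)}\big)
\end{equation*}
to both receivers. In the remaining channel uses, send $U_2$ to receiver~$2$.

\textit{Achievable rate-memory tuples:} In the first phase, receiver~$1$ knows $W_e^{(1)}$ and receiver~$2$ knows $W_d^{(2)}$. By \eqref{eq:alpha}, the rates that they lack satisfy
\begin{align*}
\rho_1&\leq u_d\leq\tau c_1,\\
\rho_2&\leq (v_e-\alpha_2)+\alpha_1\leq c_2-\alpha_2=\tau c_2.
\end{align*}
In the second phase, $\alpha_2=(1-\tau)c_2$. Proposition~\ref{prop:tuncel} applies to both phases, so the tuple belongs to $\set{C}$.

\subsection{Proof of converse}\label{sec:two-con}

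We prove two lemmas for any $K$ and any $\set{D}$, since we need them again in Section~\ref{sec:groups}. Fix a sequence of codes for an achievable tuple, and let $\epsilon_n$ stand for terms that tend to zero. Call nonnegative weights $(\lambda_\ell)$ on the receivers \emph{admissible for $k$} if
\begin{equation}\label{eq:adm}
\sum_\ell\lambda_\ell\leq1\qquad\text{and}\qquad\sum_\ell\lambda_\ell c_\ell\leq c_k.
\end{equation}

\begin{lemma}\label{lem:channel}
For every $\bd\in\set{D}$, every receiver $k$ and all weights admissible for $k$,
\begin{multline*}
H(W_{d_k}|Z_k)+\sum_\ell\lambda_\ell H(W_{d_\ell}|W_{d_k},Z_k,Z_\ell)\\
\leq n(c_k+\epsilon_n).
\end{multline*}
\end{lemma}

With a single nonzero weight, bounds of this kind are known~\cite{KS,SWY,SJ}. To combine several weights we use a standard concavity property of submodular functions; see, for example,~\cite{CCPV}.

\begin{IEEEproof}
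Let $U:=(W_{d_k},Z_k)$, and put $\phi(J):=H(X_J|U)$ for $J\subseteq[n]$. Let $\Phi(z_1,\ldots,z_n)$ be the mean of $\phi(J)$ when each $t$ is put in $J$ independently with probability $z_t$. The function $\Phi$ is affine in each variable. Its first derivatives are averages of conditional entropies, so they are nonnegative. For $t\neq t'$, its mixed second derivative is an average of the nonpositive numbers
\begin{equation*}
-I(X_t;X_{t'}|X_{J\setminus\{t,t'\}},U).
\end{equation*}
Hence $h(c):=\Phi(c/F,\ldots,c/F)$ is nondecreasing and concave on $[0,F]$, and $h(0)=0$.

The output $Y_\ell^n$ is equivalent to $(J_\ell,X_{J_\ell})$, where the set $J_\ell$ of unerased slots is independent of the library. Thus $h(c_\ell)=H(X_{J_\ell}|U,J_\ell)$. Fano's inequality at receiver~$k$ gives
\begin{align*}
H(W_{d_k}|Z_k)&\leq I(W_{d_k};X_{J_k}|Z_k,J_k)+n\epsilon_n\\
&\leq nc_k-h(c_k)+n\epsilon_n.
\end{align*}
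At receiver~$\ell$ it gives
\begin{align*}
H(W_{d_\ell}|U,Z_\ell)&\leq I(W_{d_\ell};X_{J_\ell}|U,Z_\ell,J_\ell)+n\epsilon_n\\
&\leq h(c_\ell)+n\epsilon_n.
\end{align*}
Finally, Jensen's inequality, with the remaining weight placed at zero, gives
\begin{equation*}
\sum_\ell\lambda_\ell h(c_\ell)\leq h\Big(\sum_\ell\lambda_\ell c_\ell\Big)\leq h(c_k).
\end{equation*}
Combining the three bounds proves the lemma.
\end{IEEEproof}

The second lemma uses the tree bound on joint entropy, familiar from~\cite{CL}, but it counts each root once for each cache.

\begin{lemma}\label{lem:memory}
Take a rooted spanning forest on $[D]$. Let $S$ be its set of roots, and let $\pi(e)$ be the parent of $e\notin S$. For any two receivers $k$ and $\ell$,
\begin{multline*}
n(M_k+M_\ell)\geq\sum_{d\in S}\big(I(W_d;Z_k)+I(W_d;Z_\ell)\big)\\
+\sum_{e\notin S}\big(nR_e-H(W_e|W_{\pi(e)},Z_k,Z_\ell)\big).
\end{multline*}
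\end{lemma}
\begin{IEEEproof}
Write $W_S:=(W_d:d\in S)$. We have
\begin{multline*}
H(Z_k)+H(Z_\ell)\geq I(W_S;Z_k)+I(W_S;Z_\ell)\\
+H(Z_k,Z_\ell|W_S).
\end{multline*}
The messages are independent, so
\begin{equation}\label{eq:indep}
I(W_S;Z_k)\geq\sum_{d\in S}I(W_d;Z_k),
\end{equation}
and likewise for $Z_\ell$. Independence also gives
\begin{equation*}
H(Z_k,Z_\ell|W_S)\geq\sum_{e\notin S}nR_e-H(W_{[D]\setminus S}|W_S,Z_k,Z_\ell).
\end{equation*}
Expand the last entropy by the chain rule, taking parents before children. The term for $e$ is at most $H(W_e|W_{\pi(e)},Z_k,Z_\ell)$.
\end{IEEEproof}

Now let $K=2$, and define
\begin{equation*}
u_d:=\tfrac1nH(W_d|Z_1),\qquad v_d:=\tfrac1nH(W_d|Z_2).
\end{equation*}
Inequality \eqref{eq:indep} with $S=[D]$ gives \eqref{eq:T1b}. Lemma~\ref{lem:channel} with zero weights gives \eqref{eq:T1a} up to $\epsilon_n$. For $(d,e)\in\set{D}$, apply that lemma with $k=1$ and $\lambda_2=c_1/c_2$, and again with $k=2$ and $\lambda_1=1$. This gives
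\begin{align*}
\tfrac1nH(W_e|W_d,Z_1,Z_2)&\leq c_2(1-u_d/c_1)+\epsilon_n,\\
\tfrac1nH(W_d|W_e,Z_1,Z_2)&\leq c_2-v_e+\epsilon_n.
\end{align*}
Up to $\epsilon_n$, the right sides are the costs of the two arcs that belong to $(d,e)$.

Delete vertex $0$ from a cheapest arborescence, apply Lemma~\ref{lem:memory} to the resulting forest, and divide by $n$. A root $d$ contributes $R_d-(u_d+v_d-R_d)$. Thus every message contributes at least its rate minus the cost of the arc into it, up to $\epsilon_n$. This is \eqref{eq:T1c} up to $\epsilon_n$.

Pass to a subsequence along which $(u,v)$ converges. The limit satisfies \eqref{eq:T1a}--\eqref{eq:T1c}. The tuples that satisfy these conditions form a projection of a polyhedron, which is closed, so they include all of $\set{C}$.


\section{Two Common Demands}\label{sec:groups}

Now let $K$ be arbitrary, and partition the receivers into two nonempty groups $\set{G}_1$ and $\set{G}_2$. The feasible demands are those in which all of $\set{G}_1$ wants $W_d$ and all of $\set{G}_2$ wants $W_e$, for any $(d,e)\in[D]^2$. We assume $D\geq2$ and $R_1=\cdots=R_D=R$. Members of a group may have different caches and channels, and the channel qualities of the two groups may interleave in any way. Let $\set{O}_k$ be the group that does not contain $k$.

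\subsection{Result}

\begin{theorem}\label{thm:groups}
For two common demands and $D\geq2$ messages of equal rate, a tuple $(R,\ldots,R,M_1,\ldots,M_K)$ belongs to $\set{C}$ if and only if there are numbers $0\leq p_k\leq b_k\leq R$ such that, for every receiver $k$,
\begin{equation}\label{eq:T2a}
p_k+(D-1)b_k\leq M_k
\end{equation}
and
\begin{equation}\label{eq:T2b}
R-p_k+\sum_{\ell\in\set{O}_k}\lambda_\ell\,(R-b_k-b_\ell)\leq c_k
\end{equation}
for all nonnegative weights on $\set{O}_k$ that satisfy \eqref{eq:adm}.
\end{theorem}
\begin{IEEEproof}
Sections~\ref{sec:groups-ach} and~\ref{sec:groups-con} give the two directions.
\end{IEEEproof}

Here $p_k$ is what cache $k$ reveals about a message by itself, and $b_k$ is what it reveals once another message is known. With zero weights, \eqref{eq:T2b} is the constraint for a single common demand in~\cite[Thm.~3]{TW}. The sum is the exact price of the second demand. A vertex of the polytope \eqref{eq:adm} has at most two nonzero weights, so $O(K^3)$ inequalities suffice, each involving at most three receivers.

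\textit{Discussion:} The three-receiver inequalities are needed. In Section~\ref{sec:exB} we have $p_k=b_k=0$ for $k=2,3$. Taking $k=2$ and $\lambda_1=\lambda_3=1/2$ gives $b_1\geq12/5$. Taking $k=1$ and $\lambda_2=1/2$ gives $p_1+b_1/2\geq12/5$. Hence
\begin{equation*}
M_1\geq\big(p_1+\tfrac12b_1\big)+\big(D-\tfrac32\big)b_1\geq\frac{12D-6}{5},
\end{equation*}
and \eqref{eq:exB} is optimal. In contrast, $p_1=b_1=8/5$ satisfies every inequality \eqref{eq:T2b} that has at most one nonzero weight, so $M_1=8D/5$ suffices for each pair of receivers.

We can also read off how far the running example of~\cite{TW} can be improved. For $(c_1,c_2)=(1,4)$, $M_2=0$ and unrestricted demands, \eqref{eq:T2b} reduces to $4p_1+b_1\geq5R-4$ and $b_1\geq2R-4$. The cheapest choice is $p_1=b_1=R-4/5$ for $4/5\leq R\leq16/5$, and it is $(p_1,b_1)=(3R/4,\,2R-4)$ for $16/5\leq R\leq4$. The largest rate is therefore
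\begin{equation*}
\min\Big\{\frac45+\frac{M_1}{D},\ \frac{4M_1+16(D-1)}{8D-5},\ 4\Big\}.
\end{equation*}
The code of~\cite{TW} attains the first term, and it has $2+M_1/(2D)$ in place of the second.

\subsection{Proof of achievability}\label{sec:groups-ach}

Assume \eqref{eq:T2a}, \eqref{eq:T2b} and $R>0$.

\textit{Preliminaries:} Receiver~$k$ will ignore a fraction $\sigma_k$ of the block, and it will tolerate a part of the other group's message of rate $\theta_k$. To choose these numbers, define for $\sigma\geq0$
\begin{align*}
\Theta_k(\sigma)&:=\max\Big\{b_k,\ \max_{\ell\in\set{O}_k}(R-b_\ell-\sigma c_\ell)\Big\},\\
\psi_k(\sigma)&:=R-p_k+\Theta_k(\sigma)-b_k-c_k(1-\sigma).
\end{align*}
By linear programming duality, the largest value of the sum in \eqref{eq:T2b} equals the least value of $\alpha+\sigma c_k$ over all $\alpha,\sigma\geq0$ with
\begin{equation*}
\alpha+\sigma c_\ell\geq R-b_k-b_\ell,\qquad\ell\in\set{O}_k.
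\end{equation*}
For given $\sigma$, the least such $\alpha$ is $\Theta_k(\sigma)-b_k$. So \eqref{eq:T2b} says that $\psi_k(\sigma)\leq0$ for some $\sigma\geq0$. The function $\psi_k$ is continuous, and it is positive for $\sigma>1$. It therefore has a \emph{largest} zero $\sigma_k\in[0,1]$, and it is positive beyond that point. Put $\theta_k:=\Theta_k(\sigma_k)\in[b_k,R]$.

These numbers have three properties. For every $k$, every $\ell\in\set{O}_k$, and every $k'$ in the same group as $k$,
\begin{align}
R+\theta_k-b_k&=p_k+c_k(1-\sigma_k),\label{eq:P1}\\
R-b_\ell-\theta_k&\leq c_\ell\sigma_k,\label{eq:P2}\\
\theta_k-\max\{b_k,\theta_{k'}\}&\leq c_k(\sigma_{k'}-\sigma_k)^+.\label{eq:P3}
\end{align}
The first two follow from the definitions. For the third, $\set{O}_k=\set{O}_{k'}$ gives $\Theta_k(\sigma_{k'})\leq\max\{b_k,\theta_{k'}\}$. If $\sigma_{k'}\leq\sigma_k$, then $\theta_k\leq\Theta_k(\sigma_{k'})$ because $\Theta_k$ is nonincreasing. Otherwise $\psi_k(\sigma_{k'})\geq\psi_k(\sigma_k)$, which says that $\theta_k-\Theta_k(\sigma_{k'})\leq c_k(\sigma_{k'}-\sigma_k)$.

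Fix $\epsilon\in(0,1)$, and let each message have $N:=\lfloor(1-\epsilon)nR\rfloor$ bits. For $x\in[0,R]$, let $\head_x$ and $\tail_x$ select the first and the last $\lceil Nx/R\rceil$ bits of a string. All matrices below are independent and uniform over the binary field, and all terminals know them.

\textit{Caching phase:} Receiver $k\in\set{G}_1$ stores
\begin{equation*}
\head_{b_k}(W_d\oplus W_1),\qquad d=2,\ldots,D,
\end{equation*}
and the hash $G_k\head_{b_k}(W_1)$, where the matrix $G_k$ has $\lfloor np_k\rfloor$ rows. A receiver in $\set{G}_2$ does the same with tails. By \eqref{eq:T2a}, this fits in the cache for large $n$. By linearity, each receiver can compute its hash of every message, and its part of the XOR of any two messages.

\textit{Delivery phase:} Suppose first that both groups want $W_d$. Every packet then consists of $F$ random linear combinations of the bits of $W_d$.

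Now suppose that $\set{G}_1$ wants $W_d$ and $\set{G}_2$ wants $W_e$, with $d\neq e$. Receiver $i\in\set{G}_1$ ignores the last $\lceil n\sigma_i\rceil$ slots, and receiver $j\in\set{G}_2$ ignores the first $\lceil n\sigma_j\rceil$ slots. A receiver \emph{listens} in all its other slots. For slot $t$, let
\begin{align*}
\xi_t&:=\min\{\theta_j: j\in\set{G}_2\text{ listens in slot }t\},\\
\eta_t&:=\min\{\theta_i: i\in\set{G}_1\text{ listens in slot }t\},
\end{align*}
where an empty minimum is $R$. The packet $X_t$ consists of $F$ random linear combinations of the bits of
\begin{equation*}
\big(\tail_{\xi_t}(W_d),\ \head_{\eta_t}(W_e)\big).
\end{equation*}
Coding over nested windows of a single message is a known way to give unequal protection~\cite{EWF}. Here the window on one message shrinks while the window on the other grows.

\textit{Achievable rate-memory tuples:} We analyse a receiver $i\in\set{G}_1$. Reversing the order of the bits and of the slots gives the analysis for $\set{G}_2$.

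Let $d\neq e$. While receiver~$i$ listens, the packets depend only on $W_d$ and $\head_{\theta_i}(W_e)$. It looks for values of these two strings that agree with its received packets, its hash of $W_d$ and its part of $W_d\oplus W_e$. By linearity, it can be wrong about $W_d$ only if some pair of differences $(a,a')$, with
\begin{equation}\label{eq:diff}
a\neq0\qquad\text{and}\qquad\head_{b_i}(a)=\head_{b_i}(a'),
\end{equation}
\emph{survives}. This means that the pair gives zero in the hash and in every packet that $i$ receives while listening.

Fix a pair that satisfies \eqref{eq:diff}. Let $\chi:=1$ if $\head_{b_i}(a)\neq0$, and $\chi:=0$ otherwise. The hash is zero with probability $2^{-\chi\lfloor np_i\rfloor}$. Call a slot $t$ \emph{blind} if $i$ listens in it and
\begin{equation*}
\tail_{\xi_t}(a)=0\qquad\text{and}\qquad\head_{\eta_t}(a')=0.
\end{equation*}
In every other slot in which $i$ listens, the pair gives a zero packet with probability $2^{-F}$, independently.

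We will cover the pairs \eqref{eq:diff} by at most $2(K^2+1)$ classes. Each class has a fixed value of $\chi$ and numbers $L,\tau\geq0$, not depending on $n$, with the following properties:
\begin{itemize}
\item it contains at most $2^{(1-\epsilon)nL+1}$ pairs, and none if $L=0$;
\item there is a fixed set of $n\tau-O(1)$ slots in which $i$ listens and which are blind for no pair in the class; and
\item its parameters satisfy
\begin{equation}\label{eq:goal}
L\leq c_i\tau+\chi p_i.
\end{equation}
\end{itemize}
These properties suffice. With probability tending to one, receiver~$i$ gets at least $nc_i\tau-o(n)$ bits in the fixed set of each class. Given any such erasure pattern, the union bound and \eqref{eq:goal} show that a class with $L>0$ contains a survivor with probability at most $2^{-\epsilon nL+o(n)}$.

\emph{Pairs with no blind slot.} These form two classes, one for each $\chi$, with $\tau=1-\sigma_i$. The pair is determined by $a$ and by the bits of $a'$ outside $\head_{b_i}$. For $\chi=1$ we can take $L=R+\theta_i-b_i$, and then \eqref{eq:goal} is \eqref{eq:P1}. For $\chi=0$ we can reduce $L$ by $b_i$, and \eqref{eq:goal} follows because $b_i\geq p_i$.

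\emph{Pairs with a blind slot.} Let $t'$ be the first blind slot and $t''$ the last. Since $a\neq0$, we have $\xi_{t'}<R$. So some $j\in\set{G}_2$ listens in slot $t'$ and has $\theta_j=\xi_{t'}$. Also, some $i'\in\set{G}_1$, possibly $i$ itself, listens in slot $t''$ and has $\theta_{i'}=\eta_{t''}$. Choose such $j$ and $i'$, and classify the pair by $(j,i',\chi)$. We have
\begin{equation}\label{eq:zeros}
\tail_{\theta_j}(a)=0\qquad\text{and}\qquad\head_{\theta_{i'}}(a')=0.
\end{equation}
Receiver~$j$ listens from $t'$ onwards, and receiver~$i'$ listens up to $t''$. Hence all of $i$, $i'$ and $j$ listen in every blind slot. In particular, $\sigma_j+\sigma_{i'}<1$. As the fixed set, take the slots in which $i$ listens but $j$ or $i'$ does not. It consists of an initial segment before $t'$ and a segment after $t''$, so
\begin{equation*}
\tau=\sigma_j+(\sigma_{i'}-\sigma_i)^+.
\end{equation*}

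If $\chi=0$, then $a$ and $a'$ both vanish on $\head_{b_i}$. By \eqref{eq:zeros}, we can take
\begin{equation*}
L=(R-b_i-\theta_j)^++\big(\theta_i-\max\{b_i,\theta_{i'}\}\big)^+.
\end{equation*}
Then \eqref{eq:P2} and \eqref{eq:P3} give $L\leq c_i\tau$.

If $\chi=1$, then \eqref{eq:diff} and \eqref{eq:zeros} force $\theta_{i'}<b_i$. The nonzero string $a$ vanishes on both $\head_{\theta_{i'}}$ and $\tail_{\theta_j}$. So $\theta_{i'}+\theta_j<R$, and we can take
\begin{equation*}
L=(R-\theta_{i'}-\theta_j)+(\theta_i-b_i).
\end{equation*}
We verify \eqref{eq:goal} in two cases.
\begin{enumerate}
\item Suppose that $c_{i'}\leq c_i$. By $\theta_{i'}\geq b_{i'}$ and \eqref{eq:P2}, the first bracket is at most $c_{i'}\sigma_j\leq c_i\sigma_j$. By \eqref{eq:P3}, the second is at most $c_i(\sigma_{i'}-\sigma_i)^+$. Hence $L\leq c_i\tau$.
\item Suppose that $c_{i'}>c_i$. Use \eqref{eq:P1} with $k=i'$, and \eqref{eq:P2} with $(k,\ell)=(j,i')$, to obtain
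\begin{align*}
\theta_{i'}+\theta_j&\geq p_{i'}+c_{i'}(1-\sigma_{i'}-\sigma_j)\\
&\geq c_i(1-\sigma_{i'}-\sigma_j).
\end{align*}
Then \eqref{eq:P1} with $k=i$ gives
\begin{align*}
L&=p_i+c_i(1-\sigma_i)-\theta_{i'}-\theta_j\\
&\leq p_i+c_i(\sigma_j+\sigma_{i'}-\sigma_i)\leq p_i+c_i\tau.
\end{align*}
\end{enumerate}
This proves \eqref{eq:goal} for every class.

When $d=e$, receiver~$i$ uses all slots, and there is a single difference $a\neq0$. The same union bound applies with $\tau=1$, with $L=R$ for $\chi=1$, and with $L=R-b_i$ for $\chi=0$. Here \eqref{eq:goal} holds because $R-b_i\leq R-p_i\leq c_i$.

The error probability, averaged over the matrices and summed over all receivers and demands, thus tends to zero. Some fixed choice of matrices does at least as well. So the rate $(1-\epsilon)R$ is achievable with the given caches, and we let $\epsilon\to0$.

\subsection{Proof of converse}\label{sec:groups-con}

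Fix a sequence of codes for an achievable tuple, and define
\begin{align*}
p_k&:=\frac{1}{nD}\sum_dI(W_d;Z_k),\\
b_k&:=\min\Big\{R,\ \frac{M_k-p_k}{D-1}\Big\},\\
q_{k\ell}&:=\frac{1}{nD(D-1)}\sum_{d\neq e}H(W_e|W_d,Z_k,Z_\ell),
\end{align*}
where the last sum is over ordered pairs. We have $p_k\leq R$, and \eqref{eq:indep} gives $Dp_k\leq M_k$. Hence $0\leq p_k\leq b_k\leq R$, and \eqref{eq:T2a} holds.

Apply Lemma~\ref{lem:memory} to the star with root $d$, and average over $d$. This gives
\begin{equation*}
M_k+M_\ell\geq p_k+p_\ell+(D-1)(R-q_{k\ell}).
\end{equation*}
It follows that
\begin{equation}\label{eq:q}
q_{k\ell}\geq R-b_k-b_\ell.
\end{equation}
Indeed, this is a rearrangement when $b_k,b_\ell<R$, and otherwise its right side is at most zero.

Now fix $k$ and admissible weights on $\set{O}_k$. Average Lemma~\ref{lem:channel} over the $D(D-1)$ demands in which the two groups want different messages. We obtain
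\begin{equation*}
R-p_k+\sum_{\ell\in\set{O}_k}\lambda_\ell\,q_{k\ell}\leq c_k+\epsilon_n.
\end{equation*}
Together with \eqref{eq:q}, this is \eqref{eq:T2b} up to $\epsilon_n$. Pass to a subsequence along which all $p_k$ converge. The limit satisfies \eqref{eq:T2a} and \eqref{eq:T2b}. These conditions again describe a projection of a polyhedron, so they hold throughout $\set{C}$.


\end{document}
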